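# A SHORT PROOF OF THE SECTOR THEOREM FOR RESOLVENT-CRITICAL BOUNDARY POINTS OF THE PSEUDOSPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varepsilon>0$, and let $z$ be a resolvent-critical point on the boundary of the $\varepsilon$-pseudospectrum of a square complex matrix, defined using the spectral norm. It was shown in [M. Gürbüzbalaban and M. L. Overton, *SIAM J. Optim.*, 22 (2012), pp. 281–285] that the pseudospectrum then contains $m\ge2$ equally spaced circular sectors centered at $z$, of any angle less than $\pi/m$. This settled a conjecture of Lewis and Pang on the pseudospectral abscissa. We give a self-contained proof that consists of writing down one vector and computing two norms. It uses no perturbation theory, no series expansion, and no distinction of cases. It also gives more: the pseudospectrum contains two opposite closed quarter discs of radius $\varepsilon$ centered at $z$. The angle $\pi/2$ cannot be replaced by a larger constant, and the radius is within a factor $\sqrt2$ of the best possible.

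**Key words.** pseudospectrum, resolvent-critical point, singular vectors, pseudospectral abscissa, pseudospectral radius

**AMS subject classifications.** 15A18, 47A10, 49J52

## 1. Introduction.

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb C^n$ or the matrix norm that it induces, $\Lambda(A)$ is the spectrum of $A\in\mathbb C^{n\times n}$, and $\sigma_n(A)$ is its smallest singular value. Given $\varepsilon>0$, the *$\varepsilon$-pseudospectrum* of $A$ [TE05] is the compact set

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_n(A-zI)\le\varepsilon\}. \tag{1.1}$$

Since $\sigma_n(M)$ is the minimum of $\|Mx\|/\|x\|$, membership can be certified by a single vector:

$$z\in\Lambda_\varepsilon(A)\iff \|(A-zI)x\|\le\varepsilon\|x\|\ \text{ for some }x\ne0. \tag{1.2}$$

The *pseudospectral abscissa* and *pseudospectral radius*,

$$\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\varepsilon(A)\},\qquad \rho_\varepsilon(A)=\max\{|z|:z\in\Lambda_\varepsilon(A)\},$$

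measure the robust stability of linear systems in continuous and discrete time.

Lewis and Pang [LP08] showed that these functions are Lipschitz near $A$ provided that no maximizing point is *resolvent-critical* (see section 2), and they conjectured that this proviso always holds for $\alpha_\varepsilon$. Gürbüzbalaban and Overton [GO12] established it for both functions. Their main theorem says that the pseudospectrum contains at least two equally spaced circular sectors around any resolvent-critical point of its boundary. Their proof invokes a theorem of Alam, Bora, Byers, and Overton [ABBO10] when the smallest singular value is simple, and reduces the multiple case to the simple one by a rank-one perturbation.

The shortest route to the sector theorem that we have found in the literature is through recent work of Cornean, Garde, and Jensen [CGJ26], which builds on their earlier paper with Knörr [CGJK18]. They expand the resolvent to second order and estimate the remainder. Although they do not discuss [GO12], their estimate yields two opposite sectors of some sufficiently small radius.

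Here we deduce the theorem directly from (1.2), using a vector whose residual is known exactly. There is no remainder to estimate, and so the same few lines give an explicit radius, namely $\varepsilon$, whatever the matrix and its dimension. We then recover the Lewis–Pang conjecture, explain where the vector comes from, and test the constants on a $2\times2$ example.

## 2. Previous results and notation.

Following [LP08], we call unit vectors $u,v$ *minimal left and right singular vectors* of a matrix $M$, and write $(u,v)\in\operatorname{MSV}(M)$, when

$$Mv=\sigma_n(M)u\quad\text{and}\quad M^*u=\sigma_n(M)v.$$

**Definition 2.1** (see [LP08], [GO12, Definition 2.1]). *A point $z$ is resolvent-critical for $A$ if $z\in\Lambda(A)$, or if $v^*u=0$ for some $(u,v)\in\operatorname{MSV}(A-zI)$.*

We write $\operatorname{bd}\Lambda_\varepsilon(A)$ for the boundary of the pseudospectrum. Because $\sigma_n(A-zI)$ is continuous in $z$,

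$$z\in\operatorname{bd}\Lambda_\varepsilon(A)\implies\sigma_n(A-zI)=\varepsilon. \tag{2.1}$$

The result to be reproved is the following.

**Theorem 2.2** (see [GO12, Theorem 3.1]). *Let $\varepsilon>0$, and let $z\in\operatorname{bd}\Lambda_\varepsilon(A)$ be resolvent-critical for $A$. Then there are an integer $m\ge2$, a real $\tilde\theta$, and a $\tilde\rho>0$ such that, for every $\omega<\pi/m$ and $k=0,\dots,m-1$,*

$$\Lambda_\varepsilon(A)\supset\{z+\rho e^{i\theta}:|\theta-\tilde\theta-2\pi k/m|\le\omega/2,\ 0\le\rho\le\tilde\rho\}.$$

For comparison, we recall the estimate of Cornean, Garde, and Jensen in the matrix case. Let $z\notin\Lambda(A)$, $R=(A-zI)^{-1}$, and $(u,v)\in\operatorname{MSV}(A-zI)$. Then [CGJ26, (2.6)] reads

$$\|(A-(z+w)I)^{-1}\|^2\ge\|R\|^2+2\operatorname{Re}(aw)+b|w|^2+2\operatorname{Re}(cw^2)+O(|w|^3), \tag{2.2}$$

where $a=(Ru)^*R^2u$, $b=\|R^2u\|^2>0$, and $c=(Ru)^*R^3u$. If $v^*u=0$, then $a=0$, and the resolvent norm increases for small $w\neq 0$ with $\operatorname{Re}(cw^2)\ge0$; compare [CGJ26, Theorem 1.2(ii),(iii)]. Thus the possibility of taking $m=2$ is already implicit in their work. Up to positive factors, $a$, $b$, and $c$ reappear below as $v^*y$, $\|y\|^2$, and $u^*y$. What we add is the exact computation that replaces (2.2), and the radius that comes with it. Neither Theorem 2.2 nor (2.2) is used in our proofs.

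## 3. New results.

Our main result gives Theorem 2.2 with $m=2$ and $\tilde\rho=\varepsilon$, and it includes the limiting angle $\omega=\pi/2$.

**Theorem 3.1.** *Let $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, and let $z\in\operatorname{bd}\Lambda_\varepsilon(A)$ be resolvent-critical for $A$. Then there is a real $\tilde\theta$ such that*

$$\Lambda_\varepsilon(A)\supset\{z\pm\rho e^{i\theta}:|\theta-\tilde\theta|\le\pi/4,\ 0\le\rho\le\varepsilon\}.$$

*Proof.* Put $B=A-zI$. By (2.1), $\sigma_n(B)=\varepsilon$. Hence $B$ is invertible, and Definition 2.1 provides unit vectors $u,v$ with

$$Bv=\varepsilon u,\qquad u^*B=\varepsilon v^*,\qquad u^*v=0.$$

Let $y=B^{-1}v$. Then $v$ and $y$ are orthogonal, since $\varepsilon v^*y=u^*By=u^*v=0$. For $w\in\mathbb C$, the vector $x=v+wy$ is therefore nonzero, and

$$(B-wI)x=\varepsilon u+wv-wv-w^2y=\varepsilon u-w^2y.$$

Whenever

$$|w|\le\varepsilon\quad\text{and}\quad\operatorname{Re}(w^2u^*y)\ge0, \tag{3.1}$$

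it follows that

$$\|(B-wI)x\|^2=\varepsilon^2-2\varepsilon\operatorname{Re}(w^2u^*y)+|w|^4\|y\|^2\le\varepsilon^2\bigl(1+|w|^2\|y\|^2\bigr)=\varepsilon^2\|x\|^2,$$

so $z+w\in\Lambda_\varepsilon(A)$ by (1.2). Choose $\tilde\theta$ with $e^{2i\tilde\theta}u^*y\ge0$. Then (3.1) holds for every $w=\pm\rho e^{i\theta}$ with $|\theta-\tilde\theta|\le\pi/4$ and $0\le\rho\le\varepsilon$. ∎

The two principal consequences drawn in [GO12] follow. The first contains the Lewis–Pang conjecture [LP08, Conjecture 8.9].

**Corollary 3.2.** *Let $\varepsilon>0$. A point of $\Lambda_\varepsilon(A)$ with maximal real part, or with maximal modulus, is not resolvent-critical.*

*Proof.* Such a point $z$ lies on the boundary. If it were resolvent-critical, Theorem 3.1 would give a $w$ with $\operatorname{Re}w\ne0$ and $z\pm w\in\Lambda_\varepsilon(A)$. One of these two points has larger real part than $z$. One of them also has larger modulus, because $|z+w|^2+|z-w|^2=2|z|^2+2|w|^2$. ∎

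**Corollary 3.3.** *For fixed $\varepsilon>0$, the functions $\alpha_\varepsilon$ and $\rho_\varepsilon$ are locally Lipschitz on $\mathbb C^{n\times n}$.*

*Proof.* By [LP08, Theorem 5.2 and Corollary 7.2], each function is Lipschitz near $A$ if none of the points where its maximum is attained is resolvent-critical for $A$. Corollary 3.2 verifies this hypothesis for every $A$. ∎

The vector $x=v+wy$ can be understood in two ways. It is the Taylor polynomial of degree one of $\varepsilon(B-wI)^{-1}u$, the function whose expansion underlies (2.2). It is also built from a Jordan chain of $A-\varepsilon uv^*$. That orthogonal singular vectors make $z$ a multiple eigenvalue of this matrix is known from [AB05, ABBO10]. The proof of Theorem 3.1 shows that, at a boundary point, the chain stops after $v$ and $y$.

**Proposition 3.4.** *Let $\varepsilon>0$ and $z\in\operatorname{bd}\Lambda_\varepsilon(A)$, and let $(u,v)\in\operatorname{MSV}(A-zI)$ satisfy $v^*u=0$. Then $z$ is an eigenvalue of $A-\varepsilon uv^*$ of geometric multiplicity one and algebraic multiplicity exactly two.*

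*Proof.* Define $B$ and $y$ as in the proof of Theorem 3.1. We have $u^*y\neq0$, since otherwise (3.1) would hold for all $|w|\le\varepsilon$ and $z$ would be an interior point. The matrix $C=B-\varepsilon uv^*$ has rank at least $n-1$ and satisfies

$$Cv=0,\qquad Cy=v,\qquad u^*C=0.$$

Hence $\ker C=\operatorname{span}\{v\}$ and $\ker C^2=\operatorname{span}\{v,y\}$. If $C^3p=0$, then $Cp=\lambda v+\mu y$ for some scalars $\lambda,\mu$. Multiplying by $u^*$ gives $\mu=0$, so $C^2p=0$. Thus $\ker C^3=\ker C^2$, and the generalized eigenspace has dimension two. ∎

Finally, we examine the constants in Theorem 3.1. The directions in which the resolvent norm of a $2\times2$ matrix increases from its saddle point were found in [CGJK18, Lemma 5.1]. The following computation also keeps track of the radius.

**Example 3.5.** Let $\varepsilon=1$, $t>1$, and

$$A=\begin{pmatrix}0&t\\1&0\end{pmatrix}.$$

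For $w=\rho e^{i\theta}$, the singular values $\sigma_1\ge\sigma_2$ of $A-wI$ satisfy $\sigma_1\sigma_2=|w^2-t|$ and $\sigma_1^2+\sigma_2^2=2\rho^2+t^2+1$. Therefore

$$(\sigma_1^2-1)(\sigma_2^2-1)=\rho^2(\rho^2-2-2t\cos2\theta).$$

Since $\sigma_1\ge t>1$, we obtain

$$\Lambda_1(A)=\{0\}\cup\{\rho e^{i\theta}:\rho>0,\ \rho^2\le2+2t\cos2\theta\}. \tag{3.2}$$

This set meets the imaginary axis only at $0$, which is thus a boundary point. It is resolvent-critical because the coordinate vectors satisfy $(e_2,e_1)\in\operatorname{MSV}(A)$.

By (3.2), a sector of positive radius centered at $0$ and contained in $\Lambda_1(A)$ has angle at most $\arccos(-1/t)$, which tends to $\pi/2$ as $t\to\infty$. So the angle $\pi/2$ in Theorem 3.1 cannot be replaced by a larger constant, even at the cost of shrinking the radius. Moreover, every closed sector of angle $\pi/2$ includes a direction with $\cos2\theta\le0$. So the radius $\varepsilon$ cannot be replaced by $\kappa\varepsilon$ for any $\kappa>\sqrt2$. We have not determined the best $\kappa\in[1,\sqrt2]$.

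It was conjectured in [GO12] that $2$ is the only value of $m$ that can occur in Theorem 2.2. Theorem 3.1 shows that $m=2$ is always admissible. Other values may be admissible at the same point, however. For $1<t<\sqrt2$, the set (3.2) contains the four sectors

$$|\theta-\pi/4-k\pi/2|\le\pi/8,\qquad \rho^2\le2-\sqrt2\,t,\qquad k=0,1,2,3,$$

so the conclusion of Theorem 2.2 holds there with $m=4$ as well.

## REFERENCES

[AB05] R. Alam and S. Bora, *On sensitivity of eigenvalues and eigendecompositions of matrices*, Linear Algebra Appl., 396 (2005), pp. 273–301.

[ABBO10] R. Alam, S. Bora, R. Byers, and M. L. Overton, *Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components*, Linear Algebra Appl., 435 (2011), pp. 494–513.

[CGJ26] H. Cornean, H. Garde, and A. Jensen, *On the directional growth of the resolvent norm*, arXiv:2602.18211, 2026.

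[CGJK18] H. D. Cornean, H. Garde, A. Jensen, and H. K. Knörr, *A local directional growth estimate of the resolvent norm*, arXiv:1808.04419, 2018.

[GO12] M. Gürbüzbalaban and M. L. Overton, *Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Optim., 22 (2012), pp. 281–285.

[LP08] A. S. Lewis and C. H. J. Pang, *Variational analysis of pseudospectra*, SIAM J. Optim., 19 (2008), pp. 1048–1072.

[TE05] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra: The Behavior of Nonnormal Matrices and Operators*, Princeton University Press, Princeton, NJ, 2005.
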